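# FEWER EXAMPLES, EXACT PRICES: OPTIMAL TEACHING FOR MIN-AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well $m$ labeled examples can certify a min-aggregation network against $K$-step Bellman–Ford on all graphs. For nonnegative, bias-free linear layers of any width, the best possible bound on the ratio of global error to teaching error is exactly

$$2\max\left\{\left\lceil\frac{K+1}{m-1}\right\rceil,\ \frac{\kappa-1}{\beta-1}\right\}-1 .$$

Here $\kappa$ bounds edge coefficients relative to state coefficients, and $\beta$ bounds an example's initial values relative to its label. Earlier work analyzed one set of $K+2$ examples. Our formula covers every $m\ge2$, and its lower bound holds for every choice of graphs. We also extend the known exact risk formula to concave homogeneous layers, where $K/m$ becomes $K/\log m$. For fixed normalized shared connections of state width $d$, using only $m$ examples weakens the all-length guarantee by a factor $\widetilde O(d/m+\sqrt d)$. This factor is independent of the teaching length and optimal up to logarithms. When all shared weights are free, exact identification takes $\Theta(d^2)$ examples, improving the previous $O(d^4)$.

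## 1 INTRODUCTION

How many examples does it take to certify a learned graph algorithm, and what is lost by using fewer? We settle this question for nonnegative min-aggregation networks and the Bellman–Ford (BF) algorithm. We measure a teaching set by its *amplification*: the worst ratio between a network's error over all graphs and its error on the set.

Anonymous (2026), henceforth FTIH, computes the amplification of one teaching set. That set has a two-node graph and one path for each of the $K+1$ coefficients that determine overestimation. Its analysis leaves open whether other graphs do better and whether fewer graphs do as well. For shared weights, the set also grows with the teaching length, although the number of parameters stays fixed.

We optimize over the teaching set itself. One inequality for paths supports three contributions:

1. **The exact value of $m$ examples.** For linear layers, we find the optimal amplification at every size and give a set that attains it. This contains the identification and stability theorems of FTIH. It also shows that $K+2$ examples are necessary for any factor below three (Theorem 3).
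2. **Nonlinear layers.** We compute the exact risk for concave, positively homogeneous layers and determine their optimal amplification up to a constant factor (Theorems 2 and 6).
3. **Every execution length from few examples.** For shared weights, we make the number of examples independent of the teaching length and prove nearly matching lower bounds (Theorems 7 and 8).

Table 1 compares the guarantees. Lemma 1 supplies the upper bounds. The lower bound in Theorem 3 reduces an arbitrary collection of graphs to a substochastic matrix.

Table 1: Teaching guarantees, with $\nu=(\kappa-1)/(\beta-1)$. The constant $C_H^\star$ is defined in Section 5.

| Class | FTIH | This paper |
|---|---|---|
| Linear layers | $2\max\{1,\nu\}-1$ for one set of $K+2$ examples | Optimum $2\max\{\lceil\frac{K+1}{m-1}\rceil,\nu\}-1$ for every $m\ge2$ |
| Concave layers | Not treated | Optimum $\Theta(1+\nu+K/\log m)$ |
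| Fixed shared connections | $C_H^\star$ with $H+2$ examples | $C_H^\star\cdot\widetilde O(d/m+\sqrt d)$ with $m$ examples |
| Free shared weights, exact fit | $O(d^4)$ examples | $\Theta(d^2)$ examples |

## 2 RELATED WORK

**From one teaching set to the best one.** FTIH is the closest work. We take from it the linear model, the lower recurrence, the two-node witness, the induction along a path, and the constant $C_H^\star$. Our lower bound involving $\nu$ adapts its two-channel sharpness example to arbitrary teaching sets. The lower bounds in terms of $m$ need different constructions.

**Other BF guarantees.** Nerem et al. (2026) and Wittig et al. (2026) derive extrapolation from near-optimal regularized losses. They allow signed weights, so their hypotheses and ours are incomparable. Wittig et al. also observe that equally short routes expose channels that choose different neighbors. Numeroso (2026) develops this observation to extract exact dynamic programs from accurate nonnegative networks. That guarantee concerns the extracted program, whereas ours concerns the network's own output.

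**Teaching size.** The teaching dimension of Goldman & Kearns (1995) counts the examples needed at zero error. Amplification refines this count. In our linear model, exact identification takes two examples, but a constant-factor certificate takes $\Omega(K)$.

**Domination and periodic structure.** Dominating a nonnegative set in $\mathbb R^d$ within a factor $O(\sqrt d)$ is a technique of Bertsimas & Goyal (2012). Ben-Tal et al. (2020) show that polynomially many points cannot improve the exponent. We need a version with fewer than $d$ points, which we obtain from greedy set cover (Chvátal, 1979). Our lower bounds must also be realized by the orbit of one chain. For this we use coprime cycles, a standard device for unary automata (Chrobak, 1986).

## 3 EXACT ERROR BEYOND LINEAR LAYERS

Graphs are finite and undirected, with initial values $h_v\ge0$ and edge weights $w_{uv}\ge0$. Every node has a self-loop of weight zero. Fix $K\ge1$. BF computes

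$$x_v^{(0)}=h_v,\qquad x_v^{(t)}=\min_{u\in N(v)}\big(x_u^{(t-1)}+w_{uv}\big),\qquad \Gamma^K(G,v)=x_v^{(K)}.$$

A walk $v_0,\dots,v_K=v$ has *cost vector* $z=(h_{v_0},w_{v_0v_1},\dots,w_{v_{K-1}v_K})$, indexed by $0,\dots,K$. The target $\Gamma^K$ is the least value of $\|z\|_1$ over these walks. Write $\Delta=\{z\ge0:\|z\|_1=1\}$ and $\bar h=\max_u h_u$.

A network has scalar input and output, arbitrary inner widths, and updates

$$h_v^{(0)}=h_v,\qquad h_v^{(t)}=\psi_t\Big(\min_{u\in N(v)}\phi_t(h_u^{(t-1)},w_{uv})\Big),\qquad F(G,v)=h_v^{(K)},\tag{1}$$

with a coordinatewise minimum. We consider two classes.

- The network is **linear** if $\phi_t(h,w)=A_th+c_tw$ and $\psi_t(y)=B_ty$, with nonnegative entries. This is the model of FTIH.
- It is **concave** if $\phi_t$ and $\psi_t$ are continuous, positively homogeneous maps between nonnegative orthants, with concave coordinates. Such maps are superadditive and hence monotone. They include nonnegative linear maps, minima across channels, and geometric means.

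The risk is $\rho(F)=\sup|F/\Gamma^K-1|$, taken over all graphs and nodes with positive target.

**Three recurrences.** Starting from $p_0=\ell_0=1$ and $Y_0(a)=a_0$, define

$$\begin{aligned}
\alpha_t&=\phi_t(p_{t-1},0), & p_t&=\psi_t(\alpha_t),\\
\lambda_t&=\min\{\phi_t(\ell_{t-1},0),\phi_t(0,1)\}, & \ell_t&=\psi_t(\lambda_t),\\
Q_t(a)&=\phi_t(Y_{t-1}(a),a_t), & Y_t(a)&=\psi_t(Q_t(a)).
\end{aligned}\tag{2}$$

The last line follows a single walk with cost vector $a$. Put $L=\ell_K$, $f=Y_K$ and $U=\max_\Delta f$.

By induction through the self-loops, the aggregated message in layer $t$ is at most $\bar h\alpha_t$. If $\alpha_{t,i}=0$, we can therefore replace $\phi_{t,i}$ by zero without changing $F$, $p$ or $\alpha$. We always do so before evaluating the other two recurrences.

The *balance* $\kappa(F)$ is the least $\kappa\ge1$ such that $Q_t(a)\le\kappa\alpha_t$ for all $t$ and all $a\in\Delta$. It is finite by compactness.

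For a linear network, let $r_t=(B_KA_K)\cdots(B_{t+1}A_{t+1})B_t$. Then

$$f(a)=\gamma\cdot a,\qquad \gamma_0=p_K,\qquad \gamma_t=r_tc_t,\qquad L\le r_t\min(\alpha_t,c_t).\tag{3}$$

Its balance is the least $\kappa\ge1$ with $c_t\le\kappa\alpha_t$ for all $t$ (Appendix A.3). FTIH omits from this condition the messages with $r_{t,i}=0$. Zeroing those messages preserves $F$, so the two conventions define the same classes of functions.

**Two kinds of examples.** The *stationary example* has two nodes with initial values $0$ and $1$, joined by an edge of weight one. Its second node is labeled.

For $z\in\Delta$ and $\beta>1$, the path $P(z,\beta)$ has nodes $v_0,\dots,v_K$ and edge weights $z_1,\dots,z_K$. The initial value is $z_0$ at $v_0$ and $\beta$ elsewhere. The node $v_K$ is labeled. Both examples have target one.

**Lemma 1 (One path tests many walks).** *Let $F$ be concave, $a,z\in\Delta$, $\beta>1$ and $0\le\theta\le1$. If $\theta a\le z$ and $\theta(\kappa(F)-1)\le\beta-1$, then*

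$$F(P(z,\beta))\ge(1-\theta)L+\theta f(a).\tag{4}$$

Thus one path reveals a fraction $\theta$ of the excess $f(a)-L$ for every walk that it dominates. The two conditions on $\theta$ are separate. Spreading weight over many edges also protects the messages from being cut off at $\beta\alpha_t$, so the two losses do not multiply.

**Theorem 2 (Exact endpoints for concave layers).** *Every concave network satisfies $L\,\Gamma^K\le F\le U\,\Gamma^K$. The stationary example attains $L$, and a path attains $U$. Consequently,*

$$\rho(F)=\max\{1-L,\ U-1\}.\tag{5}$$

For linear layers, $U=\max_j\gamma_j$ and we recover Theorem 1 of FTIH. In general, $U$ is the value of a concave maximization in $K+1$ variables. Appendix A proves both statements.

## 4 FINITE TEACHING: SIZE VERSUS STABILITY

An *example* is a graph with one labeled node of positive target. Zero targets are fitted automatically, by Theorem 2. The *contrast* of an example is $\bar h/\Gamma^K$.

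For a teaching set $T$, let $\delta_T(F)$ be the largest relative error on its examples. The amplification of $T$ on a class of networks is

$$\inf\{C:\rho(F)\le C\,\delta_T(F)\text{ for every }F\text{ in the class}\}.$$

Fix $\beta,\kappa>1$ and put $\nu=(\kappa-1)/(\beta-1)$. Let $\Lambda_m^{\rm lin}$ be the infimum of this amplification over all sets of at most $m$ examples of contrast at most $\beta$. The class consists of all linear networks with balance at most $\kappa$. The graphs may have any size and shape. Define $\Lambda_m^{\rm conc}$ in the same way for concave networks.

### 4.1 THE EXACT LAW

For $m\ge2$, let $b=\lceil(K+1)/(m-1)\rceil$. Split $\{0,\dots,K\}$ into at most $m-1$ nonempty blocks of size at most $b$. The set $T_m$ contains the stationary example and, for each block, the path $P(z,\beta)$ with $z$ uniform on that block. It does not depend on $\kappa$ or on the widths.

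**Theorem 3 (Optimal amplification at every size).** *For all $K\ge1$, $m\ge2$ and $\beta,\kappa>1$,*

$$\boxed{\ \Lambda_m^{\rm lin}=2\max\left\{\left\lceil\frac{K+1}{m-1}\right\rceil,\ \frac{\kappa-1}{\beta-1}\right\}-1\ }\tag{6}$$

*and $T_m$ attains this value. The lower bound $2b-1$ holds even without a limit on contrast. A single example never identifies BF in this class, so $\Lambda_1^{\rm lin}=\infty$.*

**Proof idea.** The upper bound is Lemma 1 with $\theta=1/\max\{b,\nu\}$. For the lower bound, let $M_{ij}$ be the smallest $j$th cost among the optimal walks of example $i$, scaled to target one. For each $x\ge0$, we build a network whose teaching errors are proportional to $Mx-\mathbf 1$.

If some column of $M$ has no entry above $1/b$, an error in that coefficient is diluted in every example. Otherwise, counting forces $Mx=\mathbf 1$ to have a nonnegative solution. An incorrect network then fits all the examples exactly. Appendices B.1–B.3 give the details.

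**Reading the formula.** Amplification $C\ge\max\{1,2\nu-1\}$ takes exactly

$$1+\left\lceil\frac{K+1}{\lfloor(C+1)/2\rfloor}\right\rceil$$

examples. This has three consequences.

- At $m=K+2$, the set $T_m$ is that of FTIH, and (6) gives its Theorem 6. No set of the same contrast does better, however large.
- When $\nu\ge2$, the same factor $2\nu-1$ needs only $1+\lceil(K+1)/\lfloor\nu\rfloor\rceil$ examples.
- Every network has finite balance. Exact fitting of $T_m$ therefore forces exact BF for every $m\ge2$, with no condition on the weights. Theorem 4 of FTIH is the case $m=K+2$.

For example, take $K=99$ and $\kappa\le\beta$. Sets of $2$, $11$, $51$, $100$ and $101$ examples have optimal factors $199$, $19$, $3$, $3$ and $1$.

Normalized mixing fixes $\gamma_0=1$. This removes exactly one coordinate from the law.

**Corollary 4 (Normalized mixing).** *On the class $A_t\mathbf 1=B_t\mathbf 1=\mathbf 1$, $0\le c_t\le\beta\mathbf 1$, the optimal amplification with $m\ge2$ examples is $2\lceil K/(m-1)\rceil-1$. In particular, making teaching error equal global error takes exactly $K+1$ examples.*

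### 4.2 WHAT SURVIVES WITHOUT A BALANCE BOUND?

Proposition 5 of FTIH shows that no finite set controls relative error when the balance is unbounded. A small additive term removes this obstruction.

**Proposition 5 (A certificate for all linear networks).** *Let $F$ be any linear network and $\delta=\delta_{T_m}(F)$. At every node of every graph,*

$$(1-\delta)\Gamma^K\le F\le\big(1+(2b-1)\delta\big)\Gamma^K+\frac{2K\delta}{\beta-1}\,\bar h.\tag{7}$$

The bound uses only the teaching error. Raising the contrast reduces the coefficient of the last term without adding examples.

### 4.3 CONCAVE LAYERS NEED EXPONENTIALLY MORE EXAMPLES

A linear function $f$ attains its maximum at a vertex of $\Delta$. A concave one can peak anywhere, so the teaching paths must dominate the whole simplex.

**Theorem 6 (The concave law).** *For $m\ge2$, put $s=1+\lfloor\log_4(m-1)\rfloor$. Then*

$$\max\left\{\frac{K+1}{\lceil\log_2m\rceil}-1,\ \Lambda_m^{\rm lin}\right\}\le\Lambda_m^{\rm conc}\le2\max\left\{2\left\lceil\frac{K+1}{s}\right\rceil,\ \nu\right\}-1.\tag{8}$$

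*Hence $\Lambda_m^{\rm conc}=\Theta(1+\nu+K/\log m)$, with absolute constants.*

The networks in the lower bound are linear except for one minimum across channels at the output. That one operation raises the size of a constant-factor certificate from linear to exponential in $K$.

## 5 FROM FEW EXAMPLES TO EVERY EXECUTION LENGTH

We now reuse one linear layer with $d$ state channels and $q$ message channels:

$$h_v^0=e\,h_v,\qquad h_v^t=B\min_{u\in N(v)}(Ah_u^{t-1}+cw_{uv}),\qquad F_K=rh_v^K.\tag{9}$$

All parameters are nonnegative. Absorbing $e$ and $r$ into the end layers makes each $F_K$ a linear network. Write $\rho_K=\rho(F_K)$ and $\rho_\infty=\sup_K\rho_K$. An example now also specifies its execution length, and amplification compares $\rho_\infty$ with the teaching error.

### 5.1 FIXED CONNECTIONS: WIDTH REPLACES LENGTH

Fix $e=\mathbf 1$, row-stochastic $A$ and $B$, and a probability row $r$. Only $c\in[0,2]^q$ varies. FTIH studies the least $C_H^\star\ge1$ such that $\rho_\infty\le C_H^\star\rho_H$ for all $c$, and attains it with $H+2$ examples.

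The risk $\rho_K$ is nondecreasing in $K$, so no examples of length at most $H$ can beat $C_H^\star$. Slow connections, however, require a large $H$. We ask how close $m$ examples can come when $m$ does not grow with $H$.

For $d\ge2$, put $D=d\lceil\log_2d\rceil$ and

$$R_2=d,\qquad R_m=\min\left\{d,\ 3+4\sqrt D+\frac{2D(2+\ln D)}{m-2}\right\}\quad(m\ge3).$$

**Theorem 7 (Teaching size independent of length).** *Let $d,m\ge2$.*

*(a) For all connections as above and every $H\ge1$, there is a set $T$ of at most $m$ examples, of length $H$ and contrast at most two, such that $\rho_H\le2R_m\delta_T$ for all $c$. Whenever $C_H^\star$ is finite,*

$$\rho_\infty\le2R_m\,C_H^\star\,\delta_T.\tag{10}$$

*(b) Some connections of state width at most $d$ have $C_H^\star=1$ for some $H$, yet every set of $m$ examples has amplification at least*

$$c_0\max\left\{\frac dm,\ \frac{\sqrt{d/\ln d}}{\ln(md)}\right\}.\tag{11}$$

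*Here $c_0>0$ is absolute, and the examples may have any lengths and contrasts.*

The worst-case loss is therefore $d/m+\sqrt d$, up to powers of $\log(md)$. Two examples lose at most a factor $2d$, whatever the teaching length or message width. Up to logarithms, more examples help until $m$ reaches $\sqrt d$. A constant loss can require $\exp(\Omega(\sqrt{d/\log d}))$ examples.

### 5.2 FREE CONNECTIONS: A QUADRATIC TEACHING DIMENSION

Now let all nonnegative parameters in (9) vary, with state width at most $d$ and any message width. Let $N(d)$ be the least size of a set whose exact fitting forces $F_K=\Gamma^K$ on all graphs for all $K$. FTIH proves $N(d)=O(d^4)$.

**Theorem 8 (Exact teaching of shared weights).** *For $d\ge4$,*

$$\lfloor d/2\rfloor\big(\lfloor d/2\rfloor-1\big)\le N(d)\le2(d^2+2d-1).\tag{12}$$

The lower bound uses networks that are exact at all lengths outside one residue class of a quadratic modulus. It shows that quadratically many distinct execution lengths must be taught.

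## 6 CONCLUSION

For nonnegative linear min-aggregation, the tradeoff among teaching size, contrast and stability is given exactly by (6). Concave layers obey the same endpoint formula but need exponentially more examples for a constant-factor certificate. With shared weights, the state width controls the number of examples.

Our lower bounds concern teaching sets fixed in advance and certificates based on the largest residual. Adaptive teaching, general signed weights, and the logarithmic gap in Theorem 7 are not settled here.

## REPRODUCIBILITY STATEMENT

The results are theoretical and are proved in the appendices. We use two external results without proof: Chebyshev's bound on primes in Appendix C.2, and Theorem 17 of FTIH in Appendix C.3.

## A PROOFS FOR EXACT ERROR

Monotonicity and induction in (2) give $\lambda_t\le\alpha_t$ and $\ell_t\le p_t$. We use these bounds throughout.

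### A.1 Proof of Lemma 1

*Proof.* **States on the path.** At time $t$, every node $v_k$ with $k>t$ has state $\beta p_t$. This holds at $t=0$. In the inductive step, all neighbors of $v_k$ have state $\beta p_{t-1}$, and the self-loop gives the smallest message, $\beta\alpha_t$.

Let $\widehat Y_t$ be the state of $v_t$ at time $t$. Its self-loop offers $\beta\alpha_t$, and its forward neighbor, if any, offers at least that much. Hence

$$\widehat Y_0=z_0,\qquad \widehat Y_t=\psi_t\big(\min\{\phi_t(\widehat Y_{t-1},z_t),\ \beta\alpha_t\}\big).$$

**The invariant.** Put $z'=z-\theta a\ge0$ and $s_t=z'_0+\dots+z'_t$. Then $s_t\le s_K=1-\theta$. We claim that

$$\widehat Y_t\ge s_t\ell_t+\theta Y_t(a).$$

Equality holds at $t=0$. Assume the claim at $t-1$. Monotonicity, superadditivity and homogeneity give

$$\phi_t(\widehat Y_{t-1},z_t)\ge s_{t-1}\phi_t(\ell_{t-1},0)+z'_t\phi_t(0,1)+\theta Q_t(a)\ge s_t\lambda_t+\theta Q_t(a).$$

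The other candidate obeys the same bound:

$$\beta\alpha_t\ge\big(1-\theta+\theta\kappa(F)\big)\alpha_t\ge s_t\lambda_t+\theta Q_t(a).$$

Take the minimum and apply the monotone, superadditive map $\psi_t$. This proves the claim at $t$. The case $t=K$ is (4). □

### A.2 Proof of Theorem 2

*Proof.* The two inequalities follow the linear argument of FTIH, with superadditivity in place of linearity.

**Lower endpoint.** Suppose that $h_u^{(t-1)}\ge x_u^{(t-1)}\ell_{t-1}$ for all $u$, which holds for $t=1$. Then

$$\phi_t(h_u^{(t-1)},w_{uv})\ge x_u^{(t-1)}\phi_t(\ell_{t-1},0)+w_{uv}\phi_t(0,1)\ge(x_u^{(t-1)}+w_{uv})\lambda_t.$$

Minimizing over $u$ and applying $\psi_t$ gives $h_v^{(t)}\ge x_v^{(t)}\ell_t$.

In the stationary example, the first node keeps state zero. By induction, the second receives the candidates $\phi_t(\ell_{t-1},0)$ and $\phi_t(0,1)$. Its state is therefore $\ell_t$, and the output is $L$.

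**Upper endpoint.** Along a walk with cost vector $z$, bound each minimum by the candidate from the preceding node. Monotonicity gives

$$F(G,v)\le f(z)\le U\|z\|_1.\tag{13}$$

An optimal walk yields $F\le U\Gamma^K$.

For attainment, let $a$ maximize $f$ on $\Delta$ and take $\beta>\kappa(F)$. Lemma 1 with $z=a$ and $\theta=1$ gives $F(P(a,\beta))\ge U$. Finally, $L\le U$ implies (5). □

### A.3 The linear case

Expanding (2) gives $f(a)=\gamma\cdot a$. Since $\ell_k\le B_kA_k\ell_{k-1}$, we have $L\le r_t\lambda_t\le r_t\min(\alpha_t,c_t)$. This proves (3).

Let $e_j$ denote the $j$th vertex of $\Delta$. Since $Q_t(e_t)=c_t$, balance at most $\kappa$ implies $c_t\le\kappa\alpha_t$. Conversely, if these inequalities hold with $\kappa\ge1$, induction gives $Q_t(a)\le\kappa(a_0+\dots+a_t)\alpha_t$.

## B PROOFS FOR SIZE AND STABILITY

### B.1 Proof of Theorem 3: upper bound

*Proof.* Write $\delta=\delta_{T_m}(F)$ and $R=\max\{b,\nu\}$. The stationary example gives $L\ge1-\delta$.

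Fix $j$, and let $z$ be uniform on the block containing $j$. Then $e_j/R\le z$ and $(\kappa(F)-1)/R\le\beta-1$. Lemma 1 with $a=e_j$ and $\theta=1/R$ gives

$$\gamma_j\le R\,F(P(z,\beta))-(R-1)L\le1+(2R-1)\delta.\tag{14}$$

By (5), $\rho(F)\le(2R-1)\delta$. □

### B.2 A dichotomy for substochastic matrices

**Lemma 9 (Dilution or cancellation).** *Let $M\ge0$ be an $m\times n$ matrix with row sums at most one, where $m\ge2$ and $n\ge1$. Put $b=\lceil n/(m-1)\rceil$. Then some column has all entries at most $1/b$, or $Mx=\mathbf 1$ has a solution $x\ge0$.*

*Proof.* Suppose that every column has an entry above $1/b$. Assign each column to one row containing such an entry. Let $I_i$ be the set of columns assigned to row $i$, and put $n_i=|I_i|$.

The row sums force $n_i\le b-1$. Since $n\ge(m-1)(b-1)+1$, any two distinct rows satisfy

$$n_i+n_k\ge n-(m-2)(b-1)\ge b.$$

In particular, every $n_i$ is positive. Define $W_{ik}=\sum_{j\in I_k}M_{ij}$. Then $W_{ii}>n_i/b$, so $W_{ii}+W_{kk}>1$ whenever $i\ne k$.

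Let $N$ have zero diagonal and off-diagonal entries $N_{ik}=W_{ik}/W_{kk}$. Its row sums satisfy

$$\sum_{k\ne i}N_{ik}\le\frac{1-W_{ii}}{\min_{k\ne i}W_{kk}}<1.$$

This is the positivity condition of Kaykobad (1985), and the solution can be written down directly. The series

$$y=\sum_{l\ge0}N^{2l}(\mathbf 1-N\mathbf 1)$$

converges, is nonnegative, and satisfies $(I+N)y=\mathbf 1$. Set $x_j=y_k/W_{kk}$ for $j\in I_k$. Then $Mx=(I+N)y=\mathbf 1$. □

### B.3 Proof of Theorem 3: lower bounds

*Proof.* **Building blocks.** For a positive vector $g=(g_0,\dots,g_K)$, let

$$\Phi_g(G,v)=\min_z\,g\cdot z,$$

where $z$ ranges over the cost vectors of walks ending at $v$. This is the width-one network with $A_1=g_0$, $A_t=1$ for $t\ge2$, $B_t=1$ and $c_t=g_t$. It has $L=\min_jg_j$, coefficient vector $\gamma=g$, and balance $\max_jg_j/g_0$. Also $\Phi_{\mathbf 1}=\Gamma^K$.

Parallel channels realize every nonnegative combination of these networks. The quantities $L$ and $\gamma$ combine with the same weights. The balance is at most the largest balance of a component.

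Fix any teaching set of at most $m$ examples. By homogeneity, scale each target to one. Repeat examples if necessary so that there are exactly $m$.

**The size term.** Let $M_{ij}$ be the minimum of $z_j$ over the optimal walks of example $i$. Each row sum is at most one, because the row is dominated by any optimal cost vector.

There are finitely many walks. Choose $0<\varepsilon\le\kappa-1$ so that every nonoptimal walk in every example costs at least $1+\varepsilon$. On example $i$ we then have

$$\Phi_{\mathbf 1+\varepsilon e_j}=1+\varepsilon M_{ij}.\tag{15}$$

Given $x\in\mathbb R^{K+1}_{\ge0}$, define

$$F=\Big(1-\eta-\frac\eta\varepsilon\sum_jx_j\Big)\Phi_{\mathbf 1}+\frac\eta\varepsilon\sum_jx_j\Phi_{\mathbf 1+\varepsilon e_j},$$

with $\eta>0$ small enough that the first weight is positive. This linear network has balance at most $\kappa$. Since $K\ge1$, every component has lower endpoint one. Therefore

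$$L=1-\eta,\qquad \gamma_j=1+\eta(x_j-1),\qquad \delta_T=\eta\|Mx-\mathbf 1\|_\infty.\tag{16}$$

Apply Lemma 9 with $n=K+1$.

- If column $j$ has all entries at most $1/b$, take $x=2b\,e_j$. Then $0\le Mx\le2\cdot\mathbf 1$, so $\delta_T\le\eta$, while $\rho\ge(2b-1)\eta$.
- If $Mx=\mathbf 1$ with $x\ge0$, then $\delta_T=0$, while $\rho\ge\eta$.

In both cases the amplification is at least $2b-1$. This argument has not used the contrast.

**The contrast term.** Let $g=\mathbf 1+(\kappa-1)e_1$. The walk that stays at the labeled node shows that $1\le\Phi_g\le\beta$ on every example of contrast at most $\beta$. For small $\eta>0$, put

$$\omega=\frac{2\eta}{\beta-1},\qquad F=(1-\eta-\omega)\Phi_{\mathbf 1}+\omega\Phi_g.$$

The balance is at most $\kappa$, and every teaching output lies in $[1-\eta,1+\eta]$. However, $\gamma_1=1+(2\nu-1)\eta$. The amplification is thus at least $2\nu-1$.

**One example.** For the same $g$, a positive multiple of $\Phi_g$ fits any single example. Its endpoints $L$ and $U$ differ, so its risk is positive. □

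### B.4 Proof of Corollary 4

*Proof.* In this class, $\alpha_t=\mathbf 1$, $\gamma_0=1$ and $\kappa(F)\le\beta$. Put $b'=\lceil K/(m-1)\rceil$. For the upper bound, partition only $\{1,\dots,K\}$ and use (14) with $R=b'$.

For the lower bound, define $M$ as in Appendix B.3. Put $g^-=(1,1-\varepsilon,\dots,1-\varepsilon)$. For sufficiently small $0<\varepsilon<\min\{1,\beta-1\}$, equation (15) holds, and example $i$ also satisfies

$$\Phi_{g^-}=1-\varepsilon(1-M_{i0}).$$

Given $x\in\mathbb R^K_{\ge0}$ and small $\eta>0$, form a convex combination. Give weight $\eta/\varepsilon$ to $\Phi_{g^-}$, weight $\eta x_j/\varepsilon$ to $\Phi_{\mathbf 1+\varepsilon e_j}$ for $j\ge1$, and the remaining weight to $\Phi_{\mathbf 1}$. Every component has $g_0=1$, so this network belongs to the normalized class.

It has $L=1-\eta$ and $\gamma_j=1+\eta(x_j-1)$ for $j\ge1$. Its signed error on example $i$ is

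$$\eta(1-M_{i0})\big((M'x)_i-1\big),\qquad M'_{ij}=\frac{M_{ij}}{1-M_{i0}}\quad(j\ge1).$$

When $M_{i0}=1$, the error is zero and we take row $i$ of $M'$ to be zero. The matrix $M'$ has row sums at most one, and $\delta_T\le\eta\|M'x-\mathbf 1\|_\infty$. Lemma 9 with $n=K$ now gives the lower bound $2b'-1$, by the two cases following (16). □

### B.5 Proof of Proposition 5

*Proof.* The lower bound follows from $F\ge L\Gamma^K$ and $L\ge1-\delta$.

**Truncating the coefficients.** Put $\kappa_0=1+b(\beta-1)$. Let $F'$ be the network obtained by replacing $c_t$ with $c'_t=\min(c_t,\kappa_0\alpha_t)$. Then $F'\le F$ and $\kappa(F')\le\kappa_0$. The vectors $\alpha_t$ and $r_t$ are unchanged. So is $L$, because $A_t\ell_{t-1}\le\alpha_t$.

Apply Lemma 1 to $F'$ with $\theta=1/b$. Its path outputs are at most $1+\delta$, so for every $j$,

$$\gamma'_j\le1+(2b-1)\delta,\qquad \gamma'_j-L\le2b\delta.$$

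**The truncated channels have little influence.** Let $\widetilde\alpha_t$ equal $\alpha_t$ where $c_t>\kappa_0\alpha_t$, and zero elsewhere. By (3),

$$2b\delta\ge\gamma'_t-L\ge r_t(c'_t-\alpha_t)_+\ge(\kappa_0-1)\,r_t\widetilde\alpha_t.$$

Thus $r_t\widetilde\alpha_t\le2\delta/(\beta-1)$.

**Returning to $F$.** Take an optimal walk with cost vector $z$. The aggregated message of $F$ at $v_t$ in layer $t$ is at most

$$A_th_{v_{t-1}}^{(t-1)}+c'_tz_t+\bar h\,\widetilde\alpha_t.$$

For an untruncated coordinate, this is the candidate from $v_{t-1}$. For a truncated coordinate, it follows from the general bound $\bar h\alpha_t$. Expanding through the nonnegative matrices gives

$$F\le\gamma'\cdot z+\bar h\sum_{t=1}^Kr_t\widetilde\alpha_t,$$

which proves (7). □

### B.6 Proof of Theorem 6

*Proof.* Write $n=K+1$.

**Upper bound.** Put $s'=\min\{s,n\}$. Split $\{0,\dots,K\}$ into nonempty blocks $I_1,\dots,I_{s'}$ of size at most $\lceil n/s\rceil$. For each positive integer vector $(N_1,\dots,N_{s'})$ with sum $2s'$, include the path $P(z,\beta)$ with

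$$z_j=\frac{N_k}{2s'|I_k|}\qquad(j\in I_k).$$

There are $\binom{2s'-1}{s'-1}\le4^{s'-1}\le m-1$ such paths. Add the stationary example.

Let $a$ maximize $f$ on $\Delta$, and write $a(I_k)$ for its mass on $I_k$. The positive integers $\lfloor s'a(I_k)\rfloor+1$ sum to at most $2s'$. Increase one of them until the sum is $2s'$. The resulting path satisfies

$$a_j\le a(I_k)\le N_k/s'=2|I_k|z_j\qquad(j\in I_k).$$

Lemma 1 therefore applies with $\theta=1/R$, where $R=\max\{2\lceil n/s\rceil,\nu\}$. As in (14), we obtain $U\le1+(2R-1)\delta_T$ and $L\ge1-\delta_T$.

**Lower bound.** Linear networks are concave, so $\Lambda_m^{\rm conc}\ge\Lambda_m^{\rm lin}$.

Now fix $m$ examples of target one, and choose an optimal cost vector $z^i$ in each. Fewer than $n/2$ coordinates of $z^i$ exceed $2/n$. Draw $k=\lceil\log_2m\rceil$ coordinates independently and uniformly. The probability that all of them exceed $2/n$ in $z^i$ is less than $2^{-k}\le1/m$.

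By a union bound, there is a nonempty set $J$ with $|J|\le k$ such that $\min_{j\in J}z^i_j\le2/n$ for every $i$. With $\varepsilon=\kappa-1$, define

$$F=\frac{\min_{j\in J}\Phi_{\mathbf 1+\varepsilon e_j}}{1+\varepsilon/n}.$$

This is a concave network of balance at most $\kappa$: run the components in parallel and take the scaled minimum in $\psi_K$.

On every example, the numerator lies in $[1,1+2\varepsilon/n]$. Hence $\delta_T\le(\varepsilon/n)/(1+\varepsilon/n)$. Evaluating $f$ at the uniform vector on $J$ gives

$$\rho\ge U-1\ge\frac{\varepsilon/k-\varepsilon/n}{1+\varepsilon/n}.$$

The amplification is at least $n/k-1$. □

## C PROOFS FOR SHARED NETWORKS

### C.1 Domination with few mixtures

**Lemma 10 (Few dominating mixtures).** *Let $\pi_0,\dots,\pi_{H-1}$ be probability rows in $\mathbb R^d$, and let $d,m\ge2$. There are at most $m-1$ convex combinations $\sigma_l$ of these rows such that every $\pi_j$ satisfies*

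$$\pi_j\le\sum_ly_l\sigma_l\quad\text{for some }y\ge0\text{ with }\sum_ly_l\le R_m.$$

*Proof.* Put $a_i=\max_j\pi_{j,i}$. Choose a maximizing row for each coordinate, and let $\sigma_0$ be the average of these $d$ rows. Then $\pi_j\le a\le d\sigma_0$, which gives the bound $d$. For the other bound, assume $m\ge3$ and put $k=m-2$.

**Reduction to sets.** Define

$$E_j=\{(i,l):1\le l\le\lceil\log_2d\rceil,\ \ 2^{-l}a_i<\pi_{j,i}\le2^{1-l}a_i\}.$$

Their union has at most $D$ elements. If coordinate $i$ does not occur in $E_j$, then $\pi_{j,i}\le a_i/d\le\sigma_{0,i}$. If $(i,l)\in E_j\cap E_{j'}$, then $\pi_{j,i}\le2\pi_{j',i}$. Therefore

$$E_j\subseteq\bigcup_{j'\in J}E_{j'}\quad\Longrightarrow\quad\pi_j\le\sigma_0+2\sum_{j'\in J}\pi_{j'}.\tag{17}$$

**Grouping a greedy cover.** Cover the union greedily, always selecting a set with the most uncovered elements. Let $g_1\ge g_2\ge\dots\ge1$ be the successive gains. Their sum is at most $D$.

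Put step $n$ in group $\lfloor k(g_1+\dots+g_{n-1})/D\rfloor$. This forms at most $k$ groups of consecutive steps. Within a group, the gains other than the last sum to less than $D/k$. A group whose last gain is $g$ thus has at most $1+D/(kg)$ steps.

For each group, take the average of its selected rows as one mixture. Together with $\sigma_0$, this gives at most $m-1$ mixtures.

**The cost of covering one row.** Fix $j$. List, from latest to earliest, the groups in which some element of $E_j$ is first covered.

At the last step of the $s$th listed group, $E_j$ still has at least $s-1$ uncovered elements, one for each later listed group. The greedy gain at that step is therefore at least $\max\{1,s-1\}$.

Let $S=\lceil\sqrt D\rceil$. The first $S$ listed groups together contain at most

$$\sum_{s=1}^S\Big(1+\frac{D}{k\max\{1,s-1\}}\Big)\le S+\frac Dk(2+\ln D)$$

steps. Every step in the remaining listed groups has gain at least $S$, so there are at most $D/S\le\sqrt D$ of them.

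Apply (17) to all rows selected in the listed groups. Each group mixture receives twice its group size as its coefficient. The total coefficient, including that of $\sigma_0$, is at most $3+4\sqrt D+2D(2+\ln D)/k$. □

### C.2 Proof of Theorem 7

*Proof.* In the normalized shared class, $\alpha_t=\mathbf 1$ and the balance is at most two. Put $\pi_j=r(BA)^j$ and $\xi=c-\mathbf 1$. At length $K$,

$$\gamma_0=1,\qquad r_{K-j}=\pi_jB,\qquad \gamma_{K-j}=1+\pi_jB\xi\qquad(0\le j<K).$$

The upper endpoint is therefore nondecreasing in $K$. The lower endpoint is obtained by iterating the monotone map $\ell\mapsto B\min(A\ell,c)$ from $\mathbf 1$ and then applying $r$. The first iterate is at most $\mathbf 1$, so this endpoint is nonincreasing. Hence $\rho_K$ is nondecreasing.

**Part (a).** Apply Lemma 10 to $\pi_0,\dots,\pi_{H-1}$. Write each mixture as $\sigma=\sum_{j<H}z_{H-j}\pi_j$, with $z\in\Delta$ and $z_0=0$. Let $T$ contain the corresponding paths $P(z,2)$ and the stationary example, all at length $H$. Put $\delta=\delta_T$.

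Lemma 1 with $\theta=1$ and inequality (13) show that each path has output exactly $1+\sigma B\xi$. Thus $\sigma B\xi\le\delta$.

We split $\xi=\xi_+-\xi_-$ into positive and negative parts, as in the coverage proof of FTIH. The stationary example and (3) give

$$1-\delta\le L\le\pi_jB\min(\mathbf 1,c)=1-\pi_jB\xi_-\qquad(j<H).$$

Consequently, every mixture satisfies $\sigma B\xi_-\le\delta$, and hence $\sigma B\xi_+\le2\delta$. Since $B\xi_+\ge0$, Lemma 10 yields

$$\pi_jB\xi\le\pi_jB\xi_+\le2R_m\delta\qquad(j<H).$$

Together with $1-L\le\delta$, this gives $\rho_H\le2R_m\delta$. The definition of $C_H^\star$ gives (10).

**Part (b): the connections.** Take $t$ disjoint cycles of pairwise coprime lengths $n_1,\dots,n_t$. Index the coordinates by $(s,i)$, with $i$ taken modulo $n_s$. Set $B=I$ and $(Ah)_{s,i}=h_{s,i+1}$, and let $r$ place mass $1/t$ on each $(s,0)$. Unrolling gives

$$F_K=\frac1t\sum_{s=1}^t\Phi_{g^s},\qquad g^s_0=1,\qquad g^s_{K-j}=c_{s,j}\quad(0\le j<K).$$

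Both endpoints are constant for $K\ge H=\prod_sn_s$. Therefore $C_H^\star=1$.

For a tuple of residues $(a_1,\dots,a_t)$, set $c_{s,a_s}=2$ and all other coefficients to one. By the Chinese remainder theorem, some $\gamma_{H-j}$ equals two. Hence $\rho_\infty\ge1$.

Fix $m$ examples of target one, with lengths $K_i$ and optimal cost vectors $z^i$. Define

$$X_{i,s}=\sum_{0\le j<K_i,\ j\equiv a_s\ (\mathrm{mod}\ n_s)}z^i_{K_i-j}\in[0,1].$$

The output on example $i$ lies between $1$ and $1+t^{-1}\sum_sX_{i,s}$. Summing $X_{i,s}$ over all choices of $a_s$ gives at most one.

**One cycle.** Take $t=1$ and $n_1=d$. By averaging, some residue has $\sum_iX_{i,1}\le m/d$. Then $\delta_T\le m/d$, so the amplification is at least $d/m$.

**Prime cycles.** Use the first $t$ primes, where $t$ is largest subject to their sum being at most $d$. Chebyshev's bound states that the $t$th prime is $O(t\log(t+1))$. It follows that $t=\Omega(\sqrt{d/\ln d})$.

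Choose the residues independently and uniformly. We have $\exp(x)\le1+2x$ on $[0,1]$, and $n_s\ge s+1$. Therefore

$$\mathbb E\exp\Big(\sum_sX_{i,s}\Big)\le\prod_s\Big(1+\frac2{n_s}\Big)\le\exp\Big(\sum_{s=1}^t\frac2{s+1}\Big)\le(t+1)^2\le d^2.$$

Sum over the $m$ examples. Some tuple of residues then satisfies $\sum_sX_{i,s}\le\ln(md^2)$ for every $i$. The amplification is at least $t/(2\ln(md))$.

Choosing the better of the two constructions proves (11). □

### C.3 Proof of Theorem 8

*Proof.* **Upper bound.** Theorem 17 of FTIH states that a nonnegative network (9) of state width $d$ is exact at all lengths if it is exact on all graphs for $K=1,\dots,d^2+2d-1$. At each of these lengths, include the two examples of $T_2$. By Theorem 3, fitting them forces exactness at that length.

**Lower bound.** Put $p=\lfloor d/2\rfloor-1$ and fix a residue $a$ modulo $p(p+1)$. Use two cycles, of lengths $p$ and $p+1$, and one further coordinate $o$. The width is $2p+2\le d$. Take $B=I$ and $c=\mathbf 1$.

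In each cycle, message $i$ reads state $i-1$ with coefficient one. Let $e$ equal one at position zero of each cycle, and zero elsewhere. At time $n$, position $n$ of each cycle holds $x_v^{(n)}$. The other cycle positions hold zero, because their self-loops supply a zero candidate.

Let message $o$ read the sum of the two cycle states at position $a-1$. Then

$$h^K_{v,o}=\min_{u\in N(v)}\big(\chi_Kx_u^{(K-1)}+w_{uv}\big),$$

where

$$\chi_K=\mathbf 1\{K\equiv a\ (\mathrm{mod}\ p)\}+\mathbf 1\{K\equiv a\ (\mathrm{mod}\ p+1)\}.$$

Give readout weight zero to position $a$ of each cycle, and weight $1/2$ to every other coordinate, including $o$. The output is

$$F_K=\Big(1-\frac{\chi_K}2\Big)x_v^{(K)}+\frac12h^K_{v,o}.$$

If $\chi_K=0$, then $h^K_{v,o}=0$. If $\chi_K=1$, then $h^K_{v,o}=x_v^{(K)}$. In both cases $F_K=\Gamma^K$ on every graph. If $\chi_K=2$, the stationary example has output $1/2$.

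The network therefore fails exactly at the lengths $K\equiv a$ modulo $p(p+1)$. Any identifying set must contain an example whose length lies in this class. Since $a$ was arbitrary, it needs at least $p(p+1)$ examples. □
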